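# Perceptron Capacity Under Arbitrary Weight Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many randomly labeled Gaussian samples a linear classifier can fit exactly when its weight vector is confined to a subset $K$ of the unit sphere. Gordon's inequality bounds this capacity by about $2w(K)^2$, where $w(K)$ is the Gaussian mean width. Lower bounds of the same order have been available only for convex constraints and for particular sets such as the hypercube. We prove that, for every set $K$, the capacity lies between $w(K)^2/(2\log 2)$ and $2w(K)^2$ to leading order, and that neither constant can be improved. We also find the optimal constants at every margin and show that every such class shatters $\Omega(w(K)^2)$ random samples. Finally, we consider algorithms that access $K$ through linear optimization. One call fits about $w(K)^2/(4\log w(K))$ labels, and in the worst case polynomially many calls do no better.

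## I. Introduction

Since the work of Cover [1] and Gardner [2], the number of random labels that a model can fit has served as a basic measure of its size. This number, called the storage capacity, marks the boundary between the underparameterized and overparameterized regimes, and it can be measured by experiment [3]. An unconstrained linear classifier in dimension $n$ has capacity $2n$. In applications, however, the weights are often quantized, of low rank, or produced by another network. The admissible weights then form a nonconvex set $K$ that may have no symmetry and no meaningful parameter count. Estimation over such a set is controlled by its Gaussian mean width $w(K)$, which measures how well $K$ can correlate with noise [4]. Fitting every label is a much stronger demand than correlating with the labels. In this paper, we ask whether the width nevertheless determines the capacity of every weight set up to a constant factor, and we answer the question with optimal constants.

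### A. Related Literature

Upper bounds on the capacity follow from Gordon's min-max inequality [5], as shown by Stojnic [6], [7]. This argument applies to every $K$ and gives $2w(K)^2$. Matching lower bounds are known for the whole sphere at nonnegative margins [1], [6], [8]. More generally, convex duality reverses Gordon's inequality for convex constraints [9]. That step is unavailable for nonconvex sets.

Nonconvex sets have therefore been treated one at a time, and the hypercube shows the difficulty. The majority rule, which maximizes the correlation with the labels, fits only order $n/\log n$ samples [10]. Kim and Roche [11] and Talagrand [12] removed the logarithm using the product structure of the cube. The value $0.833n$ predicted in [13] was obtained in [14], [15] subject to numerical conditions, whose verification is reported in [16]. For arbitrary feasible sets, Altschuler [17] proves that the optimal margin concentrates, but does not locate it. To our knowledge, the best lower bound in terms of the width that holds for every $K$ has been the one given by correlation maximization, of order $w(K)^2/\log w(K)$.

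Our proof builds on two lines of work in probability. The first is Borell's noise stability theorem [18], its extensions to several vectors [19], [20], and its semigroup proof [21]. Our interpolation adapts Neeman's argument [20], which requires nonnegative correlations. The second is Talagrand's positivity principle for spin glasses [22], in the dimension-free form due to Panchenko [23].

### B. Our Contributions

We characterize the capacity without any structural assumption on the weights.

- *Capacity bounds:* Every weight set has capacity at least $(1-o(1))w(K)^2/(2\log 2)$. This matches Gordon's bound within the factor $4\log 2<2.78$, and both constants are optimal (Theorem 1 and Proposition 1).
- *General targets and labels:* The Gaussian image of $K$ hits any given set of Gaussian measure at least $e^{-cw(K)^2}$ with high probability (Theorems 2 and 3). As a result, $w(K)^2$ also gives the order of the thresholds for shattering and for interpolating noisy labels (Corollary 1).
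- *Algorithmic limits:* Correlation maximization loses a logarithmic factor. No algorithm making polynomially many linear optimization calls improves on it for all $K$, even in the leading constant (Theorem 4).

*Notation:* Logarithms are natural, $s_+=\max\{s,0\}$, and $\|\cdot\|$ is the Euclidean norm. The standard Gaussian measure on $\mathbb R^m$ is $\gamma_m$, and $g$ denotes a standard Gaussian scalar or vector. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Gaussian mean width is
$$w(K)=\mathbb E\sup_{x\in K}\langle g,x\rangle,\qquad w(\emptyset)=0.$$
We write $w$ for $w(K)$ and $AK$ for $\{Ax:x\in K\}$.

## II. System Model and the Correlation Rule

We are given features $a_1,\dots,a_m\in\mathbb R^n$, which form the rows of a matrix $A$, and labels $y\in\{\pm1\}^m$. A unit vector $x$ *fits* the data with margin $\mu\in\mathbb R$ if
$$y_i\langle a_i,x\rangle>\mu\qquad\text{for all } i\le m.$$
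The margin is zero unless stated otherwise. Let $P_K(m,\mu)$ be the probability that some $x\in K$ fits the data. It is nonincreasing in $m$, and by bounds on the capacity we mean bounds on the range of $m$ in which it falls from near one to near zero.

When the features are standard Gaussian and the labels are independent of them, the vectors $y_ia_i$ are again independent and standard Gaussian. We may then take $y=\mathbf 1$, so that
$$P_K(m,\mu)=\mathbb P\{AK\cap(\mu,\infty)^m\ne\emptyset\}.$$

A natural candidate for a fitting vector is the output of the *correlation rule* [4], [10],
$$\hat x=\arg\max_{x\in K}\;y^{\mathsf T}Ax.\tag{1}$$
Since $A^{\mathsf T}y/\sqrt m$ is standard Gaussian, the maximum in (1) is close to $w\sqrt m$ for every $K$. In other words, $AK$ reaches a half-space of measure roughly $e^{-w^2/2}$. The individual margins of $\hat x$ equal about $w/\sqrt m$ plus standard Gaussian noise, so all are positive only if $w/\sqrt m$ exceeds about $\sqrt{2\log m}$.

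We avoid this loss by using the optimal *value* of (1) and discarding its maximizer. We show that an orthant is essentially no harder to reach than a half-space of the same measure. Equating $2^{-m}$ with $e^{-w^2/2}$ then gives $m=w^2/(2\log2)$.

## III. Theoretical Analysis: Capacity Bounds

We work under the following assumptions.

- *Assumption 1:* The weight set $K$ is a nonempty compact subset of the unit sphere $\mathbb S^{n-1}$.
- *Assumption 2:* The entries of $A$ are independent $\mathcal N(0,1)$ variables.
- *Assumption 3:* The labels $y$ are independent of $A$.

Define
$$\alpha_-(\mu)=\frac{1}{2\log(1/\bar\Phi(\mu))},\qquad \alpha_+(\mu)=\frac1{\mathbb E(g+\mu)_+^2}.$$
In particular, $\alpha_-(0)=1/(2\log2)$ and $\alpha_+(0)=2$.

**Theorem 1.** *Let Assumptions 1–3 hold, and fix $\mu\in\mathbb R$ and $\epsilon\in(0,1)$. There are $w_0,c>0$, depending only on $\mu$ and $\epsilon$, such that the following hold whenever $w\ge w_0$.*

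*(a) If $m\le(1-\epsilon)\alpha_-(\mu)w^2$, then $P_K(m,\mu)\ge1-e^{-cw^2}$.*

*(b) If $m\ge(1+\epsilon)\alpha_+(\mu)w^2$, then $P_K(m,\mu)\le e^{-cw^2}$.*

*Proof.* See Appendix B. ∎

Part (a) is our main result. Part (b) is the Gordon–Stojnic bound, included for completeness. The next result shows that no statement in terms of the width alone can narrow the gap between them.

**Proposition 1.** *For every $\mu$ and every $\alpha\in[\alpha_-(\mu),\alpha_+(\mu))$, there is a sequence of finite sets with $w\to\infty$ whose capacity at margin $\mu$ is $(\alpha+o(1))w^2$.*

*Proof.* See Appendix C. ∎

Assumption 1 is only a normalization. Taking the closure of $K$ changes neither $w$ nor $P_K$, and at zero margin only the directions of the weights matter. Thus the theorem covers the normalized range of any generative network. At zero margin it also covers features with a nonsingular covariance $\Sigma$, after replacing each $x$ by $\Sigma^{1/2}x/\|\Sigma^{1/2}x\|$.

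### A. Discussion

The constants in Theorem 1 do not depend on $n$ or on the cardinality of $K$, so computing a width is enough to bound a capacity. The normalized hypercube has $w^2=2n/\pi$, which gives the interval $[0.459n,1.274n]$ around the value $0.833n$. The unit-norm $d\times d$ matrices of rank at most $r=o(d)$ have $w^2\sim4rd$. Their capacity is therefore at least $2.88rd$ for large $d$, whereas fixing the column space and applying Cover's theorem gives $2rd$.

In two regimes, the theorem determines the leading term exactly. First, $\alpha_-(\mu)\sim\alpha_+(\mu)\sim\mu^{-2}$ as $\mu\to\infty$. Hence every weight set has capacity $(1+o(1))w^2/\mu^2$ when $w\to\infty$ and then $\mu\to\infty$.

Second, the union bound gives $P_K(m,0)\le|K|2^{-m}$. Any sequence of finite sets with $w^2\sim2\log|K|\to\infty$ therefore has capacity $(1+o(1))\log_2|K|$, or one label per bit. For example, the normalized $d\times d$ permutation matrices have $w^2\sim2d\log d$, where the lower bound follows by choosing entries greedily, row by row. They fit $(1+o(1))d\log_2d$ random labels.

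### B. Extension to General Targets and Noisy Labels

Our proof of Theorem 1(a) allows $(\mu,\infty)$ to be replaced by any fixed Borel set $U$ with $0<\gamma_1(U)<1$, with $\gamma_1(U)$ in place of $\bar\Phi(\mu)$. It rests on two results for arbitrary target sets. We state them for finite $K$, since every set has finite subsets of nearly the same width.

**Theorem 2.** *There is a universal constant $w_1$ with the following property. Let Assumptions 1 and 2 hold, with $K$ finite and $w\ge w_1$. Let $\tau\ge0$, and for each $x\in K$ let $S_x\subseteq\mathbb R^m$ be a Borel set with $\gamma_m(S_x)\ge e^{-\tau^2/2}$. Then*
$$\mathbb P\{Ax\notin S_x\text{ for all }x\in K\}\le\exp\Big(-\tfrac12\big(\tfrac23w-\tau\big)_+^2\Big).$$

The second result attains the optimal constant, in exchange for a small tolerance. It also measures how much of $K$ survives the constraint.

**Theorem 3.** *For every $\zeta\in(0,1)$ there is $w_2(\zeta)$ with the following property. Let Assumptions 1 and 2 hold, with $K$ finite and $w\ge w_2(\zeta)$. Let $S\subseteq\mathbb R^m$ be a Borel set of positive measure, and put $K'=\{x\in K:\operatorname{dist}(Ax,S)\le\zeta w\}$. With probability at least $1-e^{-\zeta^4w^2/50}$,*
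$$w(K')^2\ge(1-\zeta)w^2-2\log\frac1{\gamma_m(S)}.$$

*Proof of Theorems 2 and 3.* See Appendix B. ∎

The failure probability in Theorem 2 is small enough to treat all labelings at once. This lets us drop Assumption 3.

**Corollary 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $w>w_1$ and $m\le w^2/16$, then with probability at least $1-e^{-w^2/40}$, each of the $2^m$ labelings is fitted by some element of $K$.*

*(b) Let the labels be produced by any measurable $f:\mathbb R^n\to\{\pm1\}$ and then flipped independently with probability $p\in(0,1/2]$. Fix $\epsilon\in(0,1)$. As $w\to\infty$, the probability that some $x\in K$ fits the data tends to one if $m\le w^2/16$, and to zero if $m\ge(1+\epsilon)w^2/p$.*

*Proof.* See Appendix C. ∎

### C. Comparison With the Result in [20]

In our notation, the closest earlier comparison inequality reads as follows.

**Proposition 2** (Neeman [20]). *Let $x_1,\dots,x_N$ be unit vectors with $\langle x_i,x_j\rangle\ge0$ for all $i,j$. Among sets $T_1,\dots,T_N\subseteq\mathbb R^m$ of prescribed Gaussian measures, $\mathbb P\{Ax_i\in T_i\text{ for all }i\}$ is maximized by parallel half-spaces.*

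Taking each $T_i$ to be the complement of the orthant yields Theorem 1(a) for sets with nonnegative inner products. Without that hypothesis, the inequality is false. The image of $\{x,-x\}$ meets a half-space of measure $1/2$ almost surely, but it meets a symmetric slab of the same measure with probability $1/2$.

Passing to a subset does not restore the hypothesis at negligible cost. For the vertices of a regular simplex, the only subsets with nonnegative inner products are singletons. Even within the whole sphere, such a subset has diameter at most $\sqrt2$, and so has at most half the squared width.

We handle negative inner products in two ways. Comparing with the kernel $(1+\rho^2)/2\ge|\rho|$ gives exact hitting but loses a constant factor. A soft maximum under which negatively correlated vectors rarely compete preserves the constant but gives only approximate hitting. Theorem 1 applies the second method to most of the variance of $A$ and the first method to the rest.

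## IV. Algorithmic Results

### A. Access Through Linear Optimization

Suppose that an algorithm sees $A$ and $y$ but accesses $K$ only through an oracle. Given a unit vector $q$, the oracle returns $\arg\max_{x\in K}\langle q,x\rangle$, with ties broken lexicographically. This is the same as projecting $q$ onto $K$. The correlation rule uses one call.

**Theorem 4.** *Let Assumptions 1–3 hold, and fix $\epsilon\in(0,1)$.*

*(a) As $w\to\infty$, the probability that the vector $\hat x$ in (1) fits the data tends to one if $m\le(1-\epsilon)w^2/(4\log w)$, and to zero if $m\ge(1+\epsilon)w^2/(4\log w)$.*

*(b) Let $t\to\infty$, $m=\lceil(1+\epsilon)t^2/(4\log t)\rceil$, and $n=m^3$. For every randomized algorithm making at most $\exp(t^\epsilon)$ oracle calls, there is a set $K$ with $w(K)=(1+o(1))t$ on which the algorithm outputs a fitting element of $K$ with probability $o(1)$.*

*Proof.* See Appendix D. ∎

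Part (a) is the classical signal-to-noise calculation for Hebbian rules, written for a general set. Part (b) shows that the logarithm removed by Theorem 1 is a real barrier for black-box algorithms.

### B. Limitations

The Gaussian assumption cannot be weakened to sub-Gaussianity. On features in $\{\pm1\}^{N+1}$, the vectors $\frac{\sqrt3}2e_0+\frac12e_j$, $1\le j\le N$, all define the same classifier, although their width grows without bound. We have not made $w_0$, $w_1$, and $w_2$ explicit. Finally, Theorem 4(b) is a worst-case statement, and particular sets admit better algorithms [11].

## V. Conclusion

The squared Gaussian mean width determines the capacity of every class of linear classifiers on Gaussian data, within a factor that we identified exactly. It also gives the order of the thresholds for shattering and for interpolating noisy labels. Black-box algorithms fall short of the capacity by a logarithmic factor in the worst case. Whether the constant $2/3$ in Theorem 2 can be raised to $1-o(1)$ for all Borel targets remains open.

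## Appendix A: Toolbox

We collect the known results used in the proofs.

**Lemma 1** (Standard Gaussian facts [24], [25]).

(i) *If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le L^2$ and $\mathbb P\{f\le\mathbb Ef-s\}\le e^{-s^2/(2L^2)}$ for $s\ge0$. A maximum of jointly Gaussian variables of unit variance is such a function with $L=1$.*

(ii) *Let $Z$ and $Y$ be independent centered Gaussian vectors with covariances $\kappa$ and $\kappa'$. If $f$ is Lipschitz and almost surely differentiable at $Z$, then $\mathbb EZ_if(Z)=\sum_j\kappa_{ij}\mathbb E\partial_jf(Z)$. If $F\in C^2$ has bounded first and second derivatives, then*
$$\mathbb EF(Y)-\mathbb EF(Z)=\frac12\int_0^1\sum_{i,j}(\kappa'_{ij}-\kappa_{ij})\,\mathbb E\,\partial_{ij}F(\sqrt t\,Y+\sqrt{1-t}\,Z)\,dt.$$

(iii) *(Sudakov) If $K$ contains $J$ points at mutual distance at least $r$, then $\log J\le C_0w(K)^2/r^2$, where $C_0\ge1$ is universal.*

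(iv) *For Borel $T\subseteq\mathbb R^m$ and $b\in\mathbb R^m$, we have $\gamma_m(T+b)\ge\gamma_m(T)^2e^{-\|b\|^2}$.*

(v) *If $m\le n$, the singular values of $A$ lie within $2\sqrt m$ of $\sqrt n$ with probability at least $1-2e^{-m/2}$.*

Part (iv) is the Cauchy–Schwarz inequality applied to $\gamma_m(T)=\mathbb E[1_{T+b}(g)e^{\langle b,g\rangle-\|b\|^2/2}]$.

**Lemma 2** (Gordon [5]). *For compact sets $K\subseteq\mathbb S^{n-1}$ and $\Lambda\subseteq\mathbb S^{m-1}$ and any $b\in\mathbb R^m$,*
$$\mathbb E\min_{x\in K}\max_{\lambda\in\Lambda}\langle\lambda,b-Ax\rangle\ge\mathbb E\max_{\lambda\in\Lambda}\langle\lambda,b+g\rangle-w(K).$$

For $v\ge1$, define a random field on $\mathbb S^{n-1}$ by
$$G(x)=v\sum_{k\ge1}2^{-k}\xi_k\langle\Gamma_k,x^{\otimes k}\rangle.$$
Here the $\xi_k$ are uniform on $[0,1]$, the tensors $\Gamma_k$ have standard Gaussian entries, and all these variables are independent. Note that $\mathbb EG(x)=0$ and $\mathbb Ee^{G(x)}\le e^{v^2/2}$. For a probability measure $\nu$ on the sphere, let $\nu_G$ be the probability measure proportional to $e^G\,d\nu$.

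**Lemma 3** (Positivity principle [23, Theorem 1]). *For every $\varepsilon>0$ there is $v\ge1$, depending only on $\varepsilon$, such that for every $n$ and every $\nu$,*
$$\mathbb E\,\nu_G^{\otimes2}\{(x,x'):\langle x,x'\rangle\le-\varepsilon\}\le\varepsilon.$$

## Appendix B: Proofs of Theorems 1–3

The argument has six steps.

- [A] We compare the problem of hitting a target with the maximum of a scalar Gaussian process.
- [B] We construct a soft maximum for which negative inner products contribute little to this comparison.
- [C] We deduce Theorem 2.
- [D] We deduce Theorem 3.
- [E] We combine these theorems to prove Theorem 1(a).
- [F] We prove Theorem 1(b).

In Steps A–D, we write $K=\{x_1,\dots,x_N\}$ and $\rho_{ij}=\langle x_i,x_j\rangle$. Sums over pairs run over ordered pairs. We call $F\in C^2(\mathbb R^N)$ *admissible* if its first and second derivatives are bounded, $\partial_iF\ge0$ for all $i$, and
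$$W^F_{ij}:=-\partial_{ij}F\ge0\qquad\text{for all } i\ne j.$$

### A. The Interpolation Inequality

Fix $0<z_0<z_1$ and define
$$\psi(z)=\int_{z_0}^z\min\{\max\{s,z_0\},z_1\}\,ds.$$
This function is increasing and convex. It is nonpositive for $z\le z_0$, equals $(z^2-z_0^2)/2$ on $[z_0,z_1]$, and is at most $z_+^2/2$ everywhere.

Let $(A_t)_{t\in[0,1]}$ be a matrix of independent standard Brownian motions with $A_1=A$. Let $Z$ be an independent centered Gaussian vector with covariance $\kappa$, where $\kappa_{ii}=1$. Let $h_1,\dots,h_N:\mathbb R^m\to(0,1]$ be Borel functions bounded away from zero. Put $h_{i,t}(u)=\mathbb Eh_i(u+\sqrt{1-t}\,g)$ and
$$\ell_i(t)=\log h_{i,t}(A_tx_i),\qquad H_i(t)=\ell_i(t)+\psi(Z_i).$$
For $t<1$, let $v_i(t)=(\nabla\log h_{i,t})(A_tx_i)$. The endpoints of the interpolation are
$$H_i(0)=\log\int h_i\,d\gamma_m+\psi(Z_i),\qquad H_i(1)=\log h_i(Ax_i)+\psi(Z_i).$$

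**Lemma 4.** *Let $F$ be admissible, with $\partial_iF(u)=0$ whenever $u_i\le0$. Let $\mathcal B=\{(i,j):\kappa_{ij}<|\rho_{ij}|\}$. Then*
$$\mathbb EF(H(1))\ge\mathbb EF(H(0))-\frac{z_1}{z_0}\int_0^1\mathbb E\sum_{(i,j)\in\mathcal B}W^F_{ij}(H(t))\,\|v_i(t)\|^2\,dt.\tag{2}$$

*Proof.* For $t<1$, the function $h_{i,t}$ is smooth and solves the backward heat equation. Itô's formula gives
$$d\ell_i=\langle v_i,(dA_t)x_i\rangle-\tfrac12\|v_i\|^2dt,\qquad d[\ell_i,\ell_j]=\rho_{ij}\langle v_i,v_j\rangle\,dt.$$
The $v_i$ are bounded on compact subintervals of $[0,1)$. A second application of Itô's formula therefore gives
$$\frac d{dt}\mathbb EF(H(t))=\frac12\mathbb E\Big[\sum_i(\partial_{ii}F-\partial_iF)\|v_i\|^2-\sum_{i\ne j}W^F_{ij}\rho_{ij}\langle v_i,v_j\rangle\Big],\tag{3}$$
where the derivatives of $F$ are evaluated at $H(t)$.

Condition on $A_t$, which fixes $\ell$ and $v$. Let $r=1/\psi'$, a bounded, Lipschitz, nonincreasing function, and write $r_i=r(Z_i)$. We apply Lemma 1(ii) to $f(Z)=r(Z_i)\,\partial_iF(\ell+\psi(Z))$, with $\psi$ acting coordinatewise. This yields
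$$\mathbb E_Z\big[(Z_ir_i-r'(Z_i))\,\partial_iF\big]=\mathbb E_Z\,\partial_{ii}F-\sum_{j\ne i}\kappa_{ij}\,\mathbb E_Z\Big[\frac{r_i}{r_j}W^F_{ij}\Big].$$
Since $\ell_i\le0$, the derivative $\partial_iF$ vanishes unless $Z_i>z_0$. In that range, $Z_ir_i\ge1$ and, almost surely, $r'(Z_i)\le0$. The left side is thus at least $\mathbb E_Z\,\partial_iF$, and so
$$\mathbb E_Z[\partial_{ii}F-\partial_iF]\ge\sum_{j\ne i}\kappa_{ij}\,\mathbb E_Z\Big[\frac{r_i}{r_j}W^F_{ij}\Big].$$
Substituting this into (3) and symmetrizing in $i$ and $j$, we obtain
$$\frac d{dt}\mathbb EF(H(t))\ge\frac12\mathbb E\sum_{i\ne j}W^F_{ij}\Big[\frac{\kappa_{ij}}2\Big(\frac{r_i}{r_j}\|v_i\|^2+\frac{r_j}{r_i}\|v_j\|^2\Big)-\rho_{ij}\langle v_i,v_j\rangle\Big].$$
If $\kappa_{ij}\ge|\rho_{ij}|$, the bracket is at least $(\kappa_{ij}-|\rho_{ij}|)\|v_i\|\|v_j\|\ge0$. For $(i,j)\in\mathcal B$, it is at least $-(z_1/z_0)(\|v_i\|^2+\|v_j\|^2)$, because $|\kappa_{ij}|,|\rho_{ij}|\le1$ and $r_i/r_j\le z_1/z_0$.

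We now use the symmetry of $\mathcal B$, integrate over $[0,t]$, and let $t\uparrow1$. The martingale $h_{i,t}(A_tx_i)$ converges almost surely to $h_i(Ax_i)$, and $\ell_i$ is bounded. Dominated convergence gives (2). ∎

### B. A Soft Maximum That Avoids Negative Pairs

**Lemma 5.** *For every $\theta\in(0,1/2)$ there is $w_3(\theta)$ such that, if $w\ge w_3(\theta)$, some admissible $F_0$ satisfies, for all $u\in\mathbb R^N$,*
$$\max_iu_i\le F_0(u)\le\max_iu_i+\theta w^2,\qquad\sum_{(i,j):\,\rho_{ij}<-\theta}W^{F_0}_{ij}(u)\le\theta.\tag{4}$$

*Proof.* Let $c_1,\dots,c_J$ be a maximal $\theta/4$-separated subset of $K$. Partition the indices into nonempty cells $I_1,\dots,I_J$ with $\|x_i-c_k\|\le\theta/4$ for $i\in I_k$.

Put $\beta_1=48C_0/\theta^3$, so that $(\log J)/\beta_1\le\theta w^2/3$ by Lemma 1(iii). Choose $\beta_2\ge\beta_1$ with $(\log N)/\beta_2\le\theta w^2/3$. Let $G$ be the field of Lemma 3 for $\varepsilon=\theta/(2\beta_1)$. Its strength $v$ depends only on $\theta$. Define
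$$M_k(u)=\frac1{\beta_2}\log\sum_{i\in I_k}e^{\beta_2u_i},\qquad F_0(u)=\frac1{\beta_1}\mathbb E\log\sum_{k=1}^Je^{\beta_1M_k(u)+G(c_k)}.$$
Keeping only the term with the largest $M_k(u)$ shows that $F_0(u)\ge\max_iu_i$. Jensen's inequality gives
$$F_0(u)\le\max_iu_i+\frac{\log N}{\beta_2}+\frac{\log J+v^2/2}{\beta_1}.$$
The first part of (4) follows once $w^2\ge3v^2/(2\theta\beta_1)$, a condition that depends only on $\theta$.

For $i\in I_k$, let $s_i=e^{\beta_2u_i}/\sum_{j\in I_k}e^{\beta_2u_j}$. Let $\pi$ be the random probability vector with $\pi_k\propto e^{\beta_1M_k(u)+G(c_k)}$. Then $\partial_iF_0=s_i\,\mathbb E\pi_k\ge0$. For distinct $i\in I_k$ and $j\in I_l$,
$$W^{F_0}_{ij}=\begin{cases}\beta_1s_is_j\,\mathbb E[\pi_k\pi_l],&k\ne l,\\ s_is_j\,\mathbb E\big[\beta_2\pi_k-\beta_1\pi_k(1-\pi_k)\big],&k=l.\end{cases}$$
Both expressions are nonnegative, and all first and second derivatives are bounded. Hence $F_0$ is admissible.

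If $\rho_{ij}<-\theta$, then $\langle c_k,c_l\rangle<-\theta/2\le-\varepsilon$, and in particular $k\ne l$. The sum in (4) is therefore at most
$$\beta_1\,\mathbb E\sum_{(k,l):\,\langle c_k,c_l\rangle\le-\varepsilon}\pi_k\pi_l\le\beta_1\varepsilon\le\theta.$$
Here we applied Lemma 3 to the measure with $\nu\{c_k\}\propto e^{\beta_1M_k(u)}$. ∎

We use $F_0$ together with a slight perturbation of the correlation process,
$$Z_i^\theta=\sqrt{2\theta}\,g_0+\sqrt{1-2\theta}\,\langle g,x_i\rangle,$$
where $g_0$ is an independent standard Gaussian variable. Its covariance is $\kappa^\theta_{ij}=2\theta+(1-2\theta)\rho_{ij}$, so
$$\kappa^\theta_{ij}\ge|\rho_{ij}|\ \text{ whenever }\rho_{ij}\ge-\theta,\qquad\mathbb E\max_iZ_i^\theta=\sqrt{1-2\theta}\,w.\tag{5}$$

### C. Exact Hitting: Proof of Theorem 2

Let $Y_i=x_i^{\mathsf T}\Gamma x_i$, where $\Gamma$ is an independent $n\times n$ standard Gaussian matrix. Then $\mathbb EY_iY_j=\rho_{ij}^2$. Take $\theta=1/100$ and $w_1=w_3(\theta)$.

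By (5), $\kappa^\theta_{ij}-\rho_{ij}^2$ is nonnegative when $\rho_{ij}\ge-\theta$. It is always at least $-2$, and it vanishes on the diagonal. Lemma 1(ii) and the second part of (4) give
$$\mathbb EF_0(wY)-\mathbb EF_0(wZ^\theta)\ge-\theta w^2.$$
The first part of (4) then gives
$$\mathbb E\max_iY_i\ge(\sqrt{1-2\theta}-2\theta)w\ge0.96w.$$

Now put $Z_i=(g_0+Y_i)/\sqrt2$, so that $\mathbb E\max_iZ_i\ge2w/3$. Its covariance is $(1+\rho_{ij}^2)/2\ge|\rho_{ij}|$, and hence $\mathcal B$ is empty.

Fix $z_0>0$, $z_1=\sqrt{\tau^2+2z_0^2}$, and $\delta\in(0,1)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[z_0^2/2,\infty)$. We apply Lemma 4 with
$$h_i=\max\{1_{S_{x_i}},\delta\},\qquad F(u)=1-\prod_i(1-\chi(u_i)).$$
If some $Z_i\ge z_1$, then $H_i(0)\ge-\tau^2/2+\psi(z_1)=z_0^2/2$, and so $F(H(0))=1$. If no target is hit and $\max_i\psi(Z_i)\le\log(1/\delta)$, then $F(H(1))=0$. Since $0\le F\le1$, inequality (2) implies
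$$\mathbb P\{\max_iZ_i\ge z_1\}\le\mathbb P\{\exists i:Ax_i\in S_{x_i}\}+\mathbb P\{\max_i\psi(Z_i)>\log(1/\delta)\}.$$
Letting $\delta\to0$ and then $z_0\to0$, we find
$$\mathbb P\{Ax_i\notin S_{x_i}\text{ for all }i\}\le\mathbb P\{\max_iZ_i\le\tau\}.$$
Lemma 1(i) completes the proof. ∎

### D. Approximate Hitting: Proof of Theorem 3

Put $\tau^2=2\log(1/\gamma_m(S))$, $\delta=\sqrt{\zeta/5}$, and $\theta=\delta^3\zeta^2/12$. Take $w_2(\zeta)=\max\{w_3(\theta),2/\delta\}$. Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,0]$, $0\le\chi'\le1$, and $\chi'=1$ on $[1,\infty)$. We apply Lemma 4 with $Z=Z^\theta$, $z_0=\delta w$, $z_1=w$, and
$$h_i(u)=\exp\Big(-w^2\min\Big\{1,\frac{\operatorname{dist}(u,S)}{\zeta w}\Big\}\Big),\qquad F(u)=F_0(\chi(u_1),\dots,\chi(u_N)).$$
The function $F$ satisfies the hypotheses of Lemma 4, and
$$\max_iu_i-1\le F(u)\le(\max_iu_i)_++\theta w^2.$$

We first bound the error term in (2). By (4), (5), and $0\le\chi'\le1$, we have $\sum_{\mathcal B}W^F_{ij}\le\theta$. The function $\log h_i$ is $(w/\zeta)$-Lipschitz. Averaging translates of $h_i$ preserves this property, so $\|v_i\|\le w/\zeta$. The error term is therefore at most $\theta w^2/(\delta\zeta^2)$.

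At $t=0$, we use $h_i=1$ on $S$ and the convexity of $\psi$ to get
$$\mathbb EF(H(0))\ge\psi(\sqrt{1-2\theta}\,w)-\frac{\tau^2}2-1=\frac{w^2-\tau^2}2-\Big(\theta+\frac{\delta^2}2\Big)w^2-1.$$
Let $V(A)=\mathbb E_Z(\max_iH_i(1))_+$. Our choices give $2\theta+\theta/(\delta\zeta^2)\le\delta^2/4$ and $1\le\delta^2w^2/4$. Hence (2) yields
$$\mathbb EV(A)\ge\frac{w^2-\tau^2}2-\delta^2w^2.$$
The function $V$ is $(w/\zeta)$-Lipschitz in the Frobenius norm. By Lemma 1(i), with probability at least $1-e^{-\delta^4\zeta^2w^2/2}=1-e^{-\zeta^4w^2/50}$,
$$V(A)\ge\frac{w^2-\tau^2}2-2\delta^2w^2.\tag{6}$$

It remains to bound $V(A)$ in terms of $w(K')$. Fix $A$. Let $M=\max_iZ_i$, and let $M'$ be the maximum of $Z_i$ over $x_i\in K'$, with $M'=0$ if $K'$ is empty. We have $\log h_i(Ax_i)=-w^2$ for $x_i\notin K'$, and $0\le\mathbb EM\le w$. Therefore,
$$(\max_iH_i(1))_+\le\tfrac12(M')^2+\big(\tfrac12M^2-w^2\big)_+\le\tfrac12(M')^2+(M-\mathbb EM)^2.$$
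Both maxima have variance at most one, and $0\le\mathbb E_ZM'\le w(K')$. Thus $V(A)\le(w(K')^2+3)/2$. On the event (6),
$$w(K')^2\ge w^2-\tau^2-4\delta^2w^2-3\ge(1-\zeta)w^2-\tau^2.\qquad∎$$

### E. Combining the Two Bounds: Proof of Theorem 1(a)

Let $U$ be a Borel set with $p=\gamma_1(U)\in(0,1)$, and suppose that $2m\log(1/p)\le(1-\epsilon)w^2$. We show that $AK$ meets $U^m$ with the stated probability. The theorem is the case $U=(\mu,\infty)$. It suffices to treat finite $K$, since in general we can apply the result with $\epsilon/2$ to a finite subset of nearly the same width.

Put $\omega=\epsilon\log(1/p)/200$, so that $\omega m\le\epsilon w^2/400$. For $\eta\in(0,1)$, the function
$$q_\eta(s)=\mathbb P\{\sqrt{1-\eta}\,s+\sqrt\eta\,g\in U\}$$
is continuous. It converges to $1_U$ in $L^2(\gamma_1)$ as $\eta\to0$, by strong continuity of the Ornstein–Uhlenbeck semigroup. We can therefore fix $\eta=\eta(U,\epsilon)$ such that the closed set $U_0=\{q_\eta\ge e^{-\omega}\}$ has $\gamma_1(U_0)\ge pe^{-\omega}$. Set $\zeta=\min\{\epsilon/4,\sqrt{\epsilon\eta/200}\}$.

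Write $A=\sqrt{1-\eta}\,A'+\sqrt\eta\,A''$, where $A'$ and $A''$ are independent standard Gaussian matrices. Apply Theorem 3 to $A'$ and $S=U_0^m$. With probability at least $1-e^{-\zeta^4w^2/50}$, the resulting set $K'$ satisfies
$$w(K')^2\ge\Big(\epsilon-\frac\epsilon4-\frac\epsilon{200}\Big)w^2\ge\frac9{16}\epsilon w^2.$$

Condition on such an $A'$. For $x\in K'$, define
$$S_x=\{u:\sqrt{1-\eta}\,A'x+\sqrt\eta\,u\in U^m\}.$$
Replacing $A'x$ by a nearest point of $U_0^m$ translates $S_x$ by a vector of norm at most $\zeta w/\sqrt\eta$. The translated set has measure at least $e^{-\omega m}$, by the definition of $U_0$. Lemma 1(iv) gives
$$\gamma_m(S_x)\ge\exp(-2\omega m-\zeta^2w^2/\eta)\ge\exp(-\epsilon w^2/100).$$

For large $w$, we can apply Theorem 2 to $A''$, $K'$, and these sets, with $\tau=\sqrt\epsilon\,w/7$. We have $\frac23w(K')-\tau\ge\sqrt\epsilon\,w/3$. Hence, with conditional probability at least $1-e^{-\epsilon w^2/18}$, some $x\in K'$ satisfies $A''x\in S_x$, which means that $Ax\in U^m$. Adding the two failure probabilities proves the claim. ∎

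### F. The Upper Bound: Proof of Theorem 1(b)

Let $\Lambda$ be the set of unit vectors in $\mathbb R^m$ with nonnegative entries, and put
$$D(A)=\min_{x\in K}\max_{\lambda\in\Lambda}\langle\lambda,\mu\mathbf 1-Ax\rangle.$$
If some $x\in K$ fits the data with margin $\mu$, then $D(A)\le0$.

The variable $\max_{\lambda\in\Lambda}\langle\lambda,\mu\mathbf 1+g\rangle$ equals $\|(\mu\mathbf 1+g)_+\|$ whenever the latter is nonzero. By the law of large numbers, it is $(1+o(1))\sqrt{m/\alpha_+(\mu)}$ in probability. Its variance is at most one, so the same holds for its mean. For large $w$, Lemma 2 now gives $\mathbb ED(A)\ge\epsilon w/3$. Since $D$ is 1-Lipschitz, Lemma 1(i) yields $P_K(m,\mu)\le e^{-\epsilon^2w^2/18}$. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* For $s\in(0,1]$ and orthonormal vectors $e_0,\dots,e_N$, take
$$K=\{\sqrt{1-s^2}\,e_0+se_j:1\le j\le N\}.$$
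Then $w^2\sim2s^2\log N$ as $N\to\infty$. Given $Ae_0=(g_1,\dots,g_m)$, the $N$ vectors fit the data independently, each with probability
$$\pi=\prod_{i=1}^m\bar\Phi\Big(\frac{\mu-\sqrt{1-s^2}\,g_i}s\Big).$$
By the law of large numbers, $-m^{-1}\log\pi$ converges to
$$I(s)=-\mathbb E\log\bar\Phi\Big(\frac{\mu-\sqrt{1-s^2}\,g}s\Big).$$
Thus $P_K(m,\mu)=\mathbb E[1-(1-\pi)^N]$ falls from one to zero at $m\sim(\log N)/I(s)\sim w^2/(2s^2I(s))$.

We have $-\log\bar\Phi(z)\le C+z_+^2$ for a universal $C$, and $-2\log\bar\Phi(z)\sim z^2$ as $z\to\infty$. By dominated convergence, $2s^2I(s)$ is continuous on $(0,1]$ and tends to $1/\alpha_+(\mu)$ as $s\to0$. At $s=1$, it equals $1/\alpha_-(\mu)$. The intermediate value theorem finishes the proof. ∎

*Proof of Corollary 1.* Each open orthant has measure $e^{-\tau^2/2}$ with $\tau=\sqrt{2m\log2}\le0.295w$. Apply Theorem 2 to finite subsets of $K$ whose widths tend to $w$. By the union bound, the probability that $AK$ misses some open orthant is at most
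$$\exp\Big(\frac{\log2}{16}w^2-\frac12\Big(\frac23-0.295\Big)^2w^2\Big)\le e^{-w^2/40}.$$
This proves (a) and the first claim of (b).

Flipping a label with probability $p$ is equivalent to replacing it by a fair coin with probability $2p$. If $m\ge(1+\epsilon)w^2/p$, then with probability tending to one, at least $(2+\epsilon)w^2$ labels are replaced. These samples satisfy Assumptions 2 and 3. By Theorem 1(b), with probability tending to one no element of $K$ fits them. ∎

## Appendix D: Proof of Theorem 4

We take $y=\mathbf 1$ throughout.

### A. The Correlation Rule

The vector $\hat x$ depends only on $g=A^{\mathsf T}\mathbf 1/\sqrt m$, which is independent of $(I-\mathbf 1\mathbf 1^{\mathsf T}/m)A$. Hence $A\hat x$ has the law of
$$\xi+\frac{\max_{x\in K}\langle g,x\rangle-\sqrt m\,\bar\xi}{\sqrt m}\,\mathbf 1,$$
where $\xi\sim\gamma_m$ is independent of $g$ and $\bar\xi$ is the mean of its entries. The numerator lies within $\sqrt w$ of $w$ with probability $1-o(1)$. Up to $o(1)$, the probability of fitting therefore lies between the two values $\Phi((w\pm\sqrt w)/\sqrt m)^m$.

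Both values decrease in $m$. For fixed $b>0$ and $m\sim bw^2/(4\log w)$,
$$m\,\bar\Phi\big((1+o(1))w/\sqrt m\big)=w^{2-2/b+o(1)}.\tag{7}$$
This tends to zero for $b=1-\epsilon$ and to infinity for $b=1+\epsilon$, which proves (a).

### B. A Random Weight Set

Put $Q=\lceil\exp(t^\epsilon)\rceil+1$ and $N=\lceil Q^3e^{t^2/2}\rceil$. Let $K$ consist of $N$ independent points drawn from the uniform measure $\sigma$ on $\mathbb S^{n-1}$. For a unit vector $q$, define the cap
$$C_q=\{x\in\mathbb S^{n-1}:\langle q,x\rangle\ge t/\sqrt n\},$$
and let $s_0=\sigma(C_q)$.

Represent a uniform point as $\xi/\|\xi\|$ with $\xi\sim\gamma_n$. For large $t$, we have $n\ge t^2(t^2+1)$. The conditions $\xi_1\ge\sqrt{t^2+1}$ and $\sum_{j\ge2}\xi_j^2\le n$ then imply $\xi/\|\xi\|\in C_{e_1}$. Consequently, for a universal $c>0$,
$$s_0\ge\tfrac12\bar\Phi(\sqrt{t^2+1})\ge ce^{-t^2/2}/t,\qquad Ns_0\ge cQ^3/t.\tag{8}$$

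We always have $w(K)\le\sqrt{2\log N}=(1+o(1))t$. By (8), for an independent $g$, the set $K$ meets $C_{g/\|g\|}$ with probability $1-o(1)$. In that case, $\max_{x\in K}\langle g,x\rangle\ge t\|g\|/\sqrt n$. Given $K$, this maximum has variance at most one. It follows that $w(K)/t\to1$ in probability.

### C. Each Cap Contains Few Solutions

Let $\mathcal P=\{x:Ax\in(0,\infty)^m\}$, and let $s_{\max}$ and $s_{\min}$ be the extreme singular values of $A$. Since $n=m^3$, Lemma 1(v) shows that $(s_{\max}/s_{\min})^m\le e^5$ with probability $1-o(1)$. Fix such an $A$.

The norm and direction of $\xi$ are independent, and $\mathbb P\{\|\xi\|^2\ge n\}\ge1/3$ for large $n$. A Gaussian change of measure gives
$$\sigma(C_q\cap\mathcal P)\le3\,\mathbb P\{\langle q,\xi\rangle\ge t,\ \xi\in\mathcal P\}\le3e^{-t^2/2}\,\mathbb P\{\xi+tq\in\mathcal P\}.$$
The density of $A(\xi+tq)/s_{\max}$ is at most $(s_{\max}/s_{\min})^m$ times that of $\mathcal N(b,I_m)$, where $b=tAq/s_{\max}$ has norm at most $t$. Since $\log\Phi$ is increasing and concave, $\prod_i\Phi(b_i)\le\Phi(t/\sqrt m)^m$. Thus, for every unit vector $q$,
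$$\sigma(C_q\cap\mathcal P)\le3e^5e^{-t^2/2}\exp\big(-m\bar\Phi(t/\sqrt m)\big).\tag{9}$$

### D. Adaptive Queries

Fix the internal randomness of the algorithm. Querying a point of $K$ returns that point. We may therefore assume that the algorithm makes exactly $Q$ queries $q_1,\dots,q_Q$, and that it succeeds only if one of the answers $x^{(1)},\dots,x^{(Q)}$ lies in $\mathcal P$.

Given the first $l$ answers and their indices in $K$, the points not yet returned are independent and uniform on
$$R_l=\{x\in\mathbb S^{n-1}:\langle q_k,x\rangle\le\langle q_k,x^{(k)}\rangle\text{ for all }k\le l\}.$$
There are at least $N/2$ such points.

Put $z=s_0/(2Q)$. If $\sigma(R_l)-\sigma(R_{l+1})>z$, then none of these points lies in the part of $R_l$ of measure $z$ on which $\langle q_{l+1},\cdot\rangle$ is largest. This has conditional probability at most $e^{-Nz/2}$. By (8), $Qe^{-Nz/2}=o(1)$. Hence, with probability $1-o(1)$,
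$$\sigma(R_Q)\ge1-s_0/2\ge1/2.\tag{10}$$

On the event (10), every answer $x^{(l)}$ lies in $C_{q_l}$, since otherwise $R_l$ would be disjoint from a cap of measure $s_0$. Success then requires a step $l$ at which $\sigma(R_{l-1})\ge1/2$ and a point not yet returned lies in $C_{q_l}\cap\mathcal P$. By (7) and (9), the probability of this is at most
$$2QN\sup_q\sigma(C_q\cap\mathcal P)=O(Q^4)\exp\big(-t^{2\epsilon/(1+\epsilon)+o(1)}\big).$$
This tends to zero because $2\epsilon/(1+\epsilon)>\epsilon$.

The success probability averaged over $K$ is therefore $o(1)$, while $w(K)/t\to1$ in probability. Some realization of $K$ has both properties, which proves (b). ∎

## References

[1] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, 1965.

[2] E. Gardner, "The space of interactions in neural network models," *J. Phys. A*, vol. 21, 1988.

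[3] C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals, "Understanding deep learning requires rethinking generalization," in *Proc. ICLR*, 2017.

[4] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

[6] M. Stojnic, "Another look at the Gardner problem," arXiv:1306.3979, 2013.

[7] M. Stojnic, "Discrete perceptrons," arXiv:1306.4375, 2013.

[8] M. Shcherbina and B. Tirozzi, "Rigorous solution of the Gardner problem," *Commun. Math. Phys.*, vol. 234, 2003.

[9] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

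[10] S. S. Venkatesh, "On learning binary weights for majority functions," in *Proc. COLT*, 1991.

[11] J. H. Kim and J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks," *J. Comput. Syst. Sci.*, vol. 56, 1998.

[12] M. Talagrand, "Intersecting random half cubes," *Random Struct. Algorithms*, vol. 15, 1999.

[13] W. Krauth and M. Mézard, "Storage capacity of memory networks with binary couplings," *J. Physique*, vol. 50, 1989.

[14] J. Ding and N. Sun, "Capacity lower bound for the Ising perceptron," *Probab. Theory Relat. Fields*, vol. 193, 2025.

[15] B. Huang, "Capacity threshold for the Ising perceptron," in *Proc. FOCS*, 2024.

[16] Y. Shmalo, "The storage capacity of the Ising perceptron: Verification of the outstanding numerical conditions," arXiv:2607.11010, 2026.

[17] D. J. Altschuler, "Zero-one laws for random feasibility problems," arXiv:2309.13133, 2023.

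[18] C. Borell, "Geometric bounds on the Ornstein–Uhlenbeck velocity process," *Z. Wahrsch. Verw. Gebiete*, vol. 70, 1985.

[19] M. Isaksson and E. Mossel, "Maximally stable Gaussian partitions with discrete applications," *Israel J. Math.*, vol. 189, 2012.

[20] J. Neeman, "A multidimensional version of noise stability," *Electron. Commun. Probab.*, vol. 19, 2014.

[21] E. Mossel and J. Neeman, "Robust optimality of Gaussian noise stability," *J. Eur. Math. Soc.*, vol. 17, 2015.

[22] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

[23] D. Panchenko, "A note on Talagrand's positivity principle," *Electron. Commun. Probab.*, vol. 12, 2007; arXiv:0708.2453.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.
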